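# Increasing iterate averaging accelerates the primal-dual algorithm on random matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving weight $t^q$ to the $t$-th iterate of the primal-dual algorithm is known to preserve its $O(1/T)$ ergodic rate. On random matrix games such averages are observed to beat both the uniform average and the last iterate. We determine the rates behind this observation for $n\times n$ Gaussian games. We measure the Euclidean norm of the violated equilibrium inequalities, in the worst case over well-spread starting points. For $T\le n$, up to logarithmic factors, the error is $T^{-1}$ for the uniform average, $T^{-3/2}$ for the last iterate, and $T^{-2}$ for every $q\ge1$. In particular, linear and quadratic averages have saddle-point residual $\widetilde O(T^{-2})$. We also give matching bounds up to $T\approx n^2$. The acceleration comes from the simplex constraints, which damp oscillations that would otherwise last for $n^2$ iterations.

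## 1 Introduction

A zero-sum matrix game is the saddle-point problem
$$\min_{x\in\Delta^n}\max_{y\in\Delta^n}\ \langle x,Ay\rangle,\tag{1}$$
where $\Delta^n$ is the probability simplex. Let $v$ be its value. For $z=(x,y)$, the *saddle-point residual* (SPR) and its Euclidean counterpart are
$$\epsilon_{\rm sad}(z)=\|(A^\top x-v\mathbf 1)_+\|_\infty+\|(v\mathbf 1-Ay)_+\|_\infty,\qquad 
\epsilon_2(z)=\big\|\big((A^\top x-v\mathbf 1)_+,\,(v\mathbf 1-Ay)_+\big)\big\|_2 .$$
They satisfy $\epsilon_2/\sqrt n\le\epsilon_{\rm sad}\le\sqrt2\,\epsilon_2$.

Gao, Kroer and Goldfarb [10] propose to run the primal-dual algorithm (PDA) [4] unchanged and to output
$$\bar z^T=\frac1{S_T}\sum_{t=1}^Tw_tz^t,\qquad w_t=t^q,\qquad S_T=\sum_{t=1}^Tw_t.\tag{2}$$
Their guarantee for (1) is $O((q+1)\|A\|/T)$, which gets worse with $q$. Yet on random matrices, including square Gaussian ones, they find that $q=1,2$ beats both the uniform average and the last iterate. We ask what the three outputs actually achieve on this benchmark. Do the weights change the exponent, and if so, why?

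Existing analyses do not answer this. Later work on increasing averages again proves an $O(1/T)$ rate [16]. General last-iterate guarantees are slower than that [11]. On a fixed game, PDA eventually converges linearly (see [2]), but in that regime the last iterate beats every polynomial average. For smoothed games [1], and for restarted PDA on random linear programs [19], the known iteration bounds are polynomial in the dimension. Average-case rates derived from random matrix spectra [7] concern unconstrained games, where the iteration is linear. For arbitrary bounded payoffs, a much more elaborate method attains SPR $\widetilde O(T^{-3/2})$ with $T$ matrix-vector products [14].

**Summary of contributions.** First, we show that on a Gaussian game the iterates of PDA approach the equilibrium at rate $1/t$, down to relative distance $1/n$ (Theorem 1). Second, we deduce the following rates and prove that they are tight up to logarithmic factors (Theorem 2).

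| Worst $\epsilon_2$ over well-spread starts | $T\le n$ | $n\le T\le n^2/\operatorname{polylog}n$ |
|---|---|---|
| uniform average | $T^{-1}$ | $T^{-1}$ |
| last iterate | $T^{-3/2}$ | $n^{-1}T^{-1/2}$ |
| increasing average, $q\ge1$ | $T^{-2}$ | $n^{-1}T^{-1}$ |

To our knowledge, this is the first proof that increasing averages gain a polynomial factor over both competitors on random matrix games.

The proof derives decay from an observability inequality, an idea from control theory [12, 17]. Our inequality is proved with the chaos bound of Krahmer, Mendelson and Rauhut [15] and with Maurey's empirical method, as used in [18]. We also use the bound $v=O(1/n)$ of Cosson and Massoulié [5]. Our description of a game around its equilibrium draws on the sign symmetries of Cover [6] and Brandl [3]. The limits it gives for the support size and the norm of the equilibrium are known [20].

**Organization.** Section 2 states the results and reduces the upper bounds to Theorem 1. Section 3 collects properties of Gaussian games, which are proved in Appendix A. Section 4 proves Theorem 1. Section 5 proves the lower bounds.

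## 2 The primal-dual algorithm

**Problem setup and notation.** The entries of $A$ are i.i.d. $\mathcal N(0,1)$. Fix $\theta\in(0,1)$ and $q\ge0$; the experiments of [10] use $\theta=0.99$. Positive constants $c,C$ depend only on $\theta$ and $q$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Unmarked norms of vectors and of sequences of vectors are Euclidean, and those of matrices are operator norms.

Let $\mathcal Z=\Delta^n\times\Delta^n$. The *well-spread* points are
$$\mathcal Z_0=\{z\in\mathcal Z:\|z\|\le3/\sqrt n\}.$$
They include the pair of uniform strategies, which we call the uniform start.

> **Algorithm 1: PDA for matrix games.**
> **Input:** $z^0=(x^0,y^0)\in\mathcal Z$, stepsize $\eta=\theta/\|A\|$.
> **Iterations:** For $t=1,2,\dots$, compute the Euclidean projections
> $$x^t=\Pi_{\Delta^n}(x^{t-1}-\eta Ay^{t-1}),\qquad y^t=\Pi_{\Delta^n}\big(y^{t-1}+\eta A^\top(2x^t-x^{t-1})\big).$$

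Almost surely the equilibrium $z^*=(x^*,y^*)$ is unique and strictly complementary, and its two supports have the same size $k$ [5, Proposition 2.1]. Let $B\subseteq[2n]$ be the support of $z^*$ and $N$ its complement. Put
$$W=\frac{A-v\mathbf 1\mathbf 1^\top}{\sqrt n},\quad F=\begin{bmatrix}0&W\\-W^\top&0\end{bmatrix},\quad \Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad\kappa=\eta\sqrt n,\quad M=I-\kappa\Sigma F .$$
Then $\epsilon_2(z)=\sqrt n\,\|(Fz)_-\|$. On vectors whose two blocks each sum to zero, $\|h\|_M^2=\langle h,Mh\rangle$ lies between $(1\pm\theta)\|h\|^2$.

The *slacks* $s^*=Fz^*\ge0$ are supported on $N$. We call the entries of $\mu=z^*+s^*$ the *margins*. By Lemma 4 below and $\|A\|/\sqrt n\to2$, we may assume throughout that
$$\|z^*\|\le2.6/\sqrt n,\qquad\|F\|\le C,\qquad\theta/3\le\kappa\le1/2.$$

Write $h^t=z^t-z^*$ and $\nabla h^t=h^t-h^{t-1}$. The optimality conditions of the projections are
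$$\kappa^{-1}M\nabla h^t+Fz^t=s^t-\lambda^t,\qquad s^t\ge0,\qquad\langle s^t,z^t\rangle=0,\tag{3}$$
where $\lambda^t$ is constant on each block. For a pair $(z,s)$, let $\phi_i=s_i$ for $i\in B$ and $\phi_i=z_i$ for $i\in N$. Thus $\langle\mu,\phi\rangle=\langle s^*,z\rangle+\langle s,z^*\rangle$.

The first lemma is the standard contraction property [4, 13], with the contribution of the constraints kept.

**Lemma 1.** *The sequence $\|\nabla h^t\|_M$ is nonincreasing, and*
$$\|h^{t-1}\|_M^2-\|h^t\|_M^2=\|\nabla h^t\|_M^2+2\kappa\langle\mu,\phi^t\rangle.\tag{4}$$

*Proof.* Pairing (3) with $h^t$ gives $\kappa\langle\mu,\phi^t\rangle=-\langle M\nabla h^t,h^t\rangle$, which is (4). Pairing the difference of two consecutive equations (3) with $\nabla h^t$ gives $\langle M\nabla^2h^t,\nabla h^t\rangle=\kappa\langle\nabla s^t,\nabla z^t\rangle\le0$. ∎

**Lemma 2.** *Let $z\in\mathcal Z$ and $s\ge0$, let $\lambda$ be constant on each block, and put $e=Fz-s+\lambda$. Then*
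$$\|\lambda\|+\|Fz-s\|\le C\big(\|e\|+\sqrt n\,\langle\mu,\phi\rangle\big),\qquad \epsilon_2(z)\le\sqrt n\,\|Fz-s\|.$$

*Proof.* Pairing with $(x^*,0)$ shows that the value of $\lambda$ on the first block is $\langle x^*,e_x\rangle+\langle s_y^*,y\rangle+\langle x^*,s_x\rangle$. Its modulus is at most $3\|e\|/\sqrt n+\langle\mu,\phi\rangle$. The second block is symmetric. The last inequality follows from $s\ge0$. ∎

**Theorem 1.** *W.h.p., for all $z^0\in\mathcal Z_0$ and all $T\ge1$,*
$$\|z^T-z^*\|\lesssim\frac1{\sqrt n\,(T\wedge n)}.$$

**Theorem 2.** *The following statements hold w.h.p.*

*(a) For all $z^0\in\mathcal Z_0$ and all $T\ge1$,*
$$\epsilon_2(\bar z^T)\lesssim\frac1{T^{1+q}}+\frac1{T\,(T\wedge n)},\qquad\epsilon_2(z^T)\lesssim\frac1{\sqrt T\,(T\wedge n)}.$$

*(b) From the uniform start, $\epsilon_2(\bar z^T)\gtrsim T^{-1-q}$ and $\epsilon_{\rm sad}(\bar z^T)\gtrsim n^{-1/2}T^{-1-q}$ for all $T\ge1$.*

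*(c) If $\log^Cn\le T\le n^2/\log^Cn$, each bound in (a) and in Theorem 1 is attained, up to logarithmic factors, by some $z^0\in\mathcal Z_0$ depending on $A$ and $T$.*

*Proof of (a), given Theorem 1.* Set $w_0=0$ and $\delta_t=\sqrt n\|h^t\|$, which is at most $C$ by (4). Average (3) and (4) with weights $w_t$, sum by parts, and apply Lemma 2. This gives
$$\epsilon_2(\bar z^T)\le\frac C{S_T}\Big(w_T\delta_T+\sum_{t=1}^T(w_t-w_{t-1})(\delta_{t-1}+\delta_{t-1}^2)\Big).$$
The first bound follows from $\delta_{t-1}\lesssim1/(t\wedge n)$, $w_t-w_{t-1}\le Ct^{q-1}$ and $S_T\ge T^{q+1}/(q+1)$.

For the last iterate, the proof of Lemma 1 gives $\sqrt n\langle\mu,\phi^T\rangle\le C\|\nabla h^T\|$. Lemma 2 then yields $\epsilon_2(z^T)\le C\sqrt n\|\nabla h^T\|$. Finally, Lemma 1 gives $\|\nabla h^T\|^2\le C\|h^{\lfloor T/2\rfloor}\|^2/T$. ∎

Averaging thus converts distance into residual at rate $1/T$, while the last iterate does so at rate $1/\sqrt T$. Uniform weights pay for the initial distance, and weights with $q\ge1$ pay only for the current one. The gain saturates at $q=1$.

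For $q\ge1$ and $T\le n$, part (a) gives $\epsilon_{\rm sad}(\bar z^T)\lesssim T^{-2}$, against $O(\sqrt n/T)$ in [10]. The separation also holds in SPR. At $T=n^2/\log^Cn$, the increasing average has SPR $\lesssim n^{-3}$ from every well-spread start. The uniform average from the uniform start, and the last iterate from some well-spread start, have SPR $\gtrsim n^{-5/2}$.

## 3 Gaussian games

**Coordinates at the equilibrium.** Let $V_x$ consist of the vectors that are supported on $\operatorname{supp}x^*$ and orthogonal to $x^*$. Define $V_y$ likewise. Let $P$ be the orthogonal projection onto $V=V_x\oplus V_y$, and let $F_V$ be the restriction of $PF$ to $V$. Put
$$b_i=Pe_i\ \ (i\in B),\qquad b_j=-PFe_j\ \ (j\in N),\qquad b_{2n+1}=\frac{P(\mathbf 1,0)}{\sqrt n},\qquad b_{2n+2}=\frac{P(0,\mathbf 1)}{\sqrt n}.$$
Each $b_i$ lies in $V_x$ or in $V_y$.

For $z\in\mathcal Z$, the error splits orthogonally as $h=z-z^*=u+z_N+(\alpha_xx^*,\alpha_yy^*)$, where $u=Ph$. Since $F(x^*,0)=(0,s_y^*)$ and $F(0,y^*)=(s_x^*,0)$, we have
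$$P(Fz-s)=F_Vu-\sum_{i\le2n}\phi_ib_i,\qquad (Fh)_j=\langle b_j,u\rangle+(Fz_N)_j+\alpha s_j^*\quad(j\in N).\tag{5}$$
Here $\alpha$ is $\alpha_x$ or $\alpha_y$, so $|\alpha|\le\sqrt n\|h\|$. The blocks of $h$ sum to zero, so also $|\alpha|\le\sqrt n\|u+z_N\|$. Hence
$$\|h\|\le C(\|u\|+\|z_N\|).\tag{6}$$

**An explicit model.** Under the law of $A$ these objects are dependent. The next lemma removes the dependence.

**Lemma 3.** *There is a law $\nu$ for $W$ such that events of high $\nu$-probability hold w.h.p. for the Gaussian game, and which has the following form.*

*Under $\nu$, $k/n\to1/2$ in probability. Given $B$, the strategies $x^*,y^*$ are independent copies of $|g|/\|g\|_1$ on their supports, with $g\sim\mathcal N(0,I_k)$. Given $z^*$, all of the following are independent:*

1. *The nonzero singular values of the $k\times k$ support block. They are those of a $(k-1)\times(k+1)$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries.*
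2. *The two corresponding singular bases, which are Haar distributed in $V_x$ and $V_y$.*
3. *The vectors $b_j$, $j\in N$. Each is $\mathcal N(0,I/n)$, on $V_y$ for a row and on $V_x$ for a column.*
4. *The slacks, equal to $|g_j|\|y^*\|/\sqrt n$ for a row and $|g_j|\|x^*\|/\sqrt n$ for a column, with $g_j\sim\mathcal N(0,1)$.*
5. *The entries lying in both an unused row and an unused column, which are $\mathcal N(0,1/n)$.*

From now on, probability estimates about $W$ are made under $\nu$. Let $\mathrm i\sigma_\ell$ and $\psi_\ell$ be the eigenvalues and unit eigenvectors of the skew-symmetric operator $F_V$.

**Lemma 4.** *The following statements hold w.h.p.*

*(i) $n\|x^*\|^2$ and $n\|y^*\|^2$ equal $\pi+o(1)$, $\|\mu\|_\infty\lesssim1/n$, and $\|F\|\le C$.*

*(ii) For every $j$, the $j$-th smallest margin is $\gtrsim j/n^2$. For each player and $j\le n/4$, the $j$-th smallest positive slack is $\lesssim j/n^2$.*

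*(iii) Every subinterval of $[-1.2,1.2]$ of length $w\ge n^{-1}\log^7n$ contains between $cnw$ and $Cnw$ of the $\sigma_\ell$.*

*(iv) $|\langle b_i,\psi_\ell\rangle|\lesssim n^{-1/2}$ for all $i,\ell$.*

**Two estimates at time scale $L$.** Let $K=\lceil\log^{C_*}n\rceil$, where the large constant $C_*$ is chosen last. In the lemmas and proofs below, implied constants do not depend on $C_*$. Let $L$ range over the odd integers in $[K^4,n/K^2]$.

The first estimate will control the constraints whose margins are too small to contribute to (4). Let $I_L$ be the set of the $\lfloor n/(KL)\rfloor$ coordinates with the smallest margins.

**Lemma 5.** *W.h.p., for every $L$ there is $\xi\in V$ with $\|\xi\|\le C\sqrt n$, $\|F_V\xi\|\le C\sqrt n/L$, and*
$$\langle\xi,b_i\rangle\ge1\quad(i\in I_L),\qquad\langle\xi,b_i\rangle\ge-1\quad(i\in[2n]\setminus I_L).$$

The second estimate concerns $L$-periodic sequences $U=(U^t)$ in $V$. For $\kappa'\in[\theta/3,1/2]\cap n^{-1}\mathbb Z$, let $\partial$ be the Fourier multiplier with symbol $\mathrm i\,a(\omega)$, where
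$$a(\omega)=\frac\omega{\kappa'+|\omega|},\qquad\omega\in\tfrac{2\pi}L\mathbb Z\cap(-\pi,\pi).$$
It is real and skew-symmetric. Comparing symbols gives
$$\|\partial U-\nabla U/\kappa'\|\le C\|\nabla^2U\|.\tag{7}$$

Let $p=\lceil Kn/L\rceil$. For each player take the $K^2p$ unused strategies with the smallest slacks. Divide them into $K^2$ *groups*, each containing $p$ strategies of each player. For $J\subseteq N$ write $G_Ju=(\langle b_j,u\rangle)_{j\in J}$.

**Lemma 6 (Observability).** *W.h.p., the following holds for all $L$ and $\kappa'$. Suppose that*
$$\big((L^{-1}+\partial+F_V)U\big)^t=\sum_{i\le2n+2}f_i^tb_i,\qquad\sum_{i,t}|f_i^t|\lesssim\sqrt n,\qquad\max_t\|U^t\|\le C.\tag{8}$$

*(a) The array $f_N=(f_j^t)_{j\in N,\,t}$ satisfies $\|f_N\|\lesssim1$.*

*(b) If $\|U\|\ge c\sqrt L$, then some group $J$ satisfies $\|(G_JU)_-\|_1\gtrsim K\sqrt n$.*

Part (b) says that an oscillation persisting for $L$ steps must make many unused strategies profitable. It holds simultaneously for all $f$. This matters because the iterates depend on $A$, and because those strategies, once played, alter the oscillation.

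## 4 Damping by the constraints

Without constraints, an error along the least singular direction of $A$ survives for about $n^2$ iterations. The following heuristic suggests why the simplex changes this. At distance $\delta/\sqrt n$, a typical coordinate of the error has size $\delta/n$, and about $\delta n$ margins are smaller than that. If each contributes $(\delta/n)^2$ to (4), then $\delta$ drops by $\delta^2$ per step, so $\delta\approx1/t$. The next lemma is the rigorous version.

**Lemma 7.** *Assume the events of Lemmas 4–6. Let $z^0\in\mathcal Z$, $r=\|h^0\|_M$ and $\delta=\sqrt n\,r\in[K^7/n,10]$. Let $L$ be an odd integer in $[10K^4/\delta,11K^4/\delta]$. Then $\|h^L\|_M^2\le(1-K^{-6})r^2$.*

*Proof.* Note that $K^4\le L\le n/K^2$. Suppose the conclusion fails. By (4) and Lemma 2, with sums and sequence norms taken over $1\le t\le L$,
$$cr\le\|h^t\|\le Cr,\qquad\|\nabla h\|\le\frac{Cr}{K^3},\qquad\sum_t\langle\mu,\phi^t\rangle\le\frac{Cr^2}{K^6},\qquad\|\lambda\|\le Cr.\tag{9}$$

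*Step 1: the total of the $\phi_i^t$ is small.* Outside $I_L$ the margins are $\gtrsim1/(KLn)$. Hence (9) gives
$$\sum_t\sum_{i\notin I_L}\phi_i^t\lesssim KLn\,r^2K^{-6}\le\sqrt n\,r.$$
Let bars denote uniform averages over $1\le t\le L$. Averaging (3) and using Lemma 2 gives $\|F\bar z-\bar s\|\le Cr/L$. Pair the first identity in (5) with the vector $\xi$ of Lemma 5:
$$\sum_{i\in I_L}\bar\phi_i-\sum_{i\notin I_L}\bar\phi_i\le\|F_V\xi\|\|\bar u\|+C\|\xi\|\frac rL\le\frac{C\sqrt n\,r}L.$$
Together these bounds give
$$\sum_{i,t}\phi_i^t\lesssim\sqrt n\,r.\tag{10}$$

*Step 2: reduction to (8).* Equation (3) reads $\kappa^{-1}\nabla h+(I-\Sigma\nabla)Fh=s-s^*-\lambda$. Applying $I+\Sigma\nabla$ gives, for $t\ge2$,
$$\kappa^{-1}\nabla h+Fh=(I+\Sigma\nabla)(s-s^*-\lambda)+(F-\kappa^{-1}\Sigma)\nabla^2h.$$
Project onto $V$ and use $Ps^*=0$ and $\Sigma b_i=\pm b_i$. We obtain
$$\kappa^{-1}\nabla u^t+F_Vu^t=\sum_{i\le2n+2}g_i^tb_i+O(\|\nabla^2h^t\|),\tag{11}$$
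where $g_j^t=z_j^t$ for $j\in N$. By (9) and (10), $\sum|g_i^t|\le3\sum\phi_i^t+C\sqrt L\|\lambda\|\lesssim\sqrt n\,r$.

Let $m=\lceil\sqrt L\rceil$, and let a tilde denote the moving average, $\tilde h^t=m^{-1}\sum_{j=0}^{m-1}h^{t+j}$. Then $\nabla^2\tilde h^t=(\nabla h^{t+m-1}-\nabla h^{t-1})/m$. Therefore, on the range $L/5\le t\le4L/5$,
$$\|\nabla^2\tilde h\|\le\frac{Cr}{\sqrt L},\qquad\|\tilde h-h\|\le m\|\nabla h\|\le\frac{C\sqrt L\,r}{K^3}.\tag{12}$$

Fix a smooth function $0\le\chi\le1$ that is supported in $[1/4,3/4]$ and equals one on $[1/3,2/3]$. Write $\chi^t=\chi(t/L)$, and extend $U^t=\chi^t\tilde u^t/r$ periodically. We have $|\nabla\chi^t|\le C/L$ and $|\nabla^2\chi^t|\le C/L^2$. So $\max_t\|U^t\|\le C$, $\|\nabla U\|\le C$, and
$$\|U\|/L+\|\nabla U-\chi\nabla\tilde u/r\|+\|\nabla^2U\|\le C/\sqrt L.$$
Choose $\kappa'$ within $1/n$ of $\kappa$. By (7), (11) and (12),
$$(L^{-1}+\partial+F_V)U=\sum_i(\chi\tilde g_i/r)\,b_i+E,\qquad\|E\|\le C/\sqrt L.$$
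Each $E^t$ lies in $V$, so $E^t=\sum_{i\in B}E_i^tb_i$. Moreover $\sum|E_i^t|\le\sqrt{2nL}\,\|E\|\le C\sqrt n$. Thus (8) holds with $f_N=\chi\tilde z_N/r$.

*Step 3: $U$ is large.* Lemma 6(a) gives
$$\|\chi\tilde z_N\|\lesssim r.\tag{13}$$
By (9) and (12), $\|\chi\tilde h\|\ge c\sqrt L\,r$. Since $L\ge K^4$, (6) and (13) imply $\|U\|\ge c\sqrt L$. By Lemma 6(b), some group $J$ has $\|(G_JU)_-\|_1\gtrsim K\sqrt n$.

*Step 4: the contradiction.* For $j\in N$, (3), (5) and $s^t\ge0$ give
$$\langle b_j,u^t\rangle\ge-Cs_j^*-\big(Fz_N^t+\lambda^t+\kappa^{-1}M\nabla h^t\big)_j.$$
Take moving averages and multiply by $\chi/r$. By (9) and (13), the last term becomes an array of Euclidean norm $\lesssim1$. For $j\in J$, Lemma 4(ii) gives $s_j^*/r\lesssim K^3/(nLr)\le1/(K\sqrt n)$. The array $G_JU$ has $2pL\le4Kn$ entries, so
$$\|(G_JU)_-\|_1\lesssim\sqrt n+\sqrt{Kn}.$$
For large $C_*$ this contradicts Step 3. ∎

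*Proof of Theorem 1.* The quantity $\sqrt n\|h^t\|_M$ is nonincreasing and starts below $10$. Suppose that it equals $\delta\ge2K^7/n$ at some time. By Lemma 7 it halves within $2K^6$ blocks, each of at most $22K^4/\delta$ iterations. Summing over successive halvings shows that it falls below any $\delta\ge2K^7/n$ within $CK^{10}/\delta$ iterations. Hence $\sqrt n\|h^T\|_M\le CK^{10}/(T\wedge n)$. ∎

## 5 Lower bounds

**The uniform start.** We prove Theorem 2(b). Let $g=A\mathbf 1/\sqrt n$, a standard Gaussian vector. Then $nx_i^1=(1-\kappa g_i-\beta)_+$, where $\beta$ makes these numbers average to one. At $\beta=1/4$ their average would be at most $3/4+\frac12(2\pi)^{-1/2}+o(1)<1$, so $\beta\le1/4$. Thus $x_i^1\ge1/(4n)$ whenever $g_i\le1$.

W.h.p. this covers $0.8n$ rows, of which at least $n/4$ lie in $N$. Lemma 4(ii) gives $\langle s^*,z^1\rangle\gtrsim1/n$, and therefore $\langle s^*,\bar z^T\rangle\gtrsim n^{-1}T^{-1-q}$. Both claims now follow from
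$$\epsilon_{\rm sad}(z)\ge\langle x,Ay^*\rangle-\langle x^*,Ay\rangle=\sqrt n\,\langle s^*,z\rangle,\qquad\langle s^*,z\rangle=-\langle z^*,Fz\rangle\le\frac3n\,\epsilon_2(z).\qquad∎$$

**Oscillations that avoid the constraints.** We prove Theorem 2(c) for $K\le T\le n^2/K^2$, by constructing a trajectory that stays on the optimal face.

*The linear iteration.* Let $V^\circ$ consist of the vectors supported on $B$ whose blocks sum to zero. Let $(\sigma_\ell^\circ,a_\ell,a_\ell')$ be the singular triples of the compression of $W$ to $V^\circ$. By interlacing, the counts in Lemma 4(iii) also hold for $\pm\sigma^\circ_\ell$.

As long as $z_N^t=0$ and $s_B^t=0$, PDA acts on $h^t\in V^\circ$ by a linear map $\Lambda$. Put $\sin\beta_\ell=\kappa\sigma_\ell^\circ$. Substitution into Algorithm 1 shows that $\Lambda$ has the orthonormal eigenvectors and eigenvalues
$$\psi_\ell^\circ=(a_\ell,-\mathrm ie^{\mathrm i\beta_\ell}a_\ell')/\sqrt2,\qquad\rho_\ell=e^{\mathrm i\beta_\ell}\cos\beta_\ell.$$

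For real $h^t=\Lambda^th^0$, define $s^t,\lambda^t$ by the equation in (3) together with $s_B^t=0$. Define linear functionals by $\pi_i(h^t)=h_i^t$ for $i\in B$, and $\pi_j(h^t)=s_j^{t+1}-s_j^*$ for $j\in N$. Then $z^*+h^t$ is a PDA trajectory up to time $T$ provided that
$$\mu_i+\pi_i(h^t)\ge0\qquad(i\in[2n],\ 0\le t\le T).\tag{14}$$

We claim that w.h.p.
$$|\pi_i(\psi_\ell^\circ)|\lesssim n^{-1/2}\quad\text{for all }i,\ell.\tag{15}$$
Under $\nu$, the law of the support block is invariant under left rotations that fix $\mathbf 1\in\mathbb R^k$ and $x^*$. So the part of $a_\ell$ orthogonal to these two vectors has a uniformly random direction. The remaining part is parallel to $x^*-\mathbf 1/k$, which has entries $\lesssim1/n$ and squared norm $(\pi-2+o(1))/n$. Hence $\|a_\ell\|_\infty\lesssim n^{-1/2}$, and likewise for $a_\ell'$. This proves (15) on $B$.

For $j\in N$, the Gaussian vector $b_j$ is independent of the block. By (5), the $j$-th entries of $F(a_\ell,0)$ and $F(0,a_\ell')$ are $\lesssim n^{-1/2}$. Also, each entry of $\lambda^{t+1}$ is a mean of $k$ coordinates of a vector of norm at most $C\|h^t\|$. This proves (15) on $N$.

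*Choice of the start.* If $T\le n/K$, select all $\ell$ with $\sigma_\ell^\circ\in[T^{-1/2},T^{-1/2}+T^{-1}]$. Their number $m$ is at least $cn/T$. If $T>n/K$, select one $\ell$ with $\sigma_\ell^\circ\in[T^{-1/2},2T^{-1/2}]$, so that $m=1$. Let $I$ index the $\lfloor n/(KT)\rfloor$ smallest margins. It is empty in the second case.

On the complex span of the selected $\psi_\ell^\circ$, impose
$$\pi_i(\Lambda^th^0)=0\qquad(i\in I,\ 0\le t\le\log^2n).$$
These are at most $m/2$ linear conditions. Choose $h^0$ uniformly on the unit sphere of their solution space. By (15), each functional $\pi_i\circ\Lambda^t$ has norm $\lesssim\sqrt{m/n}$ on this space. Concentration on the sphere therefore gives a choice with $|\pi_i(h^t)|\lesssim n^{-1/2}$ for all $i$ and all $t\le T$.

For $i\in I$ more is true. The selected $\rho_\ell$ lie within $C/T$ of each other. Expand $\rho^t$ about one of them and truncate at degree $\lfloor\log^2n\rfloor$. For $t\le T$ the error is at most $\sum_{j>\log^2n}C^j/j!\le n^{-10}$. The imposed conditions annihilate the truncated polynomial, so $|\pi_i(h^t)|\le n^{-9}$.

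All margins are $\gtrsim n^{-2}$, and those outside $I$ are $\gtrsim1/(Kn(T\wedge n))$. Put $r=1/(K^2\sqrt n\,(T\wedge n))$. Then the four starts $z^*\pm r\operatorname{Re}h^0$ and $z^*\pm r\operatorname{Im}h^0$ satisfy (14) and lie in $\mathcal Z_0$.

*The errors.* Let $h$ be $h^T$ or its weighted average $\bar h^T$. The selected singular values are at least $T^{-1/2}$, so $\|(Fh)_B\|\ge T^{-1/2}\|h\|$. Since $s_B^*=0$, one of the four starts gives an output with
$$\epsilon_2\ge\tfrac12\sqrt{n/T}\;r\,\|h\|.\tag{16}$$
We have $|\rho_\ell|^T=(1-(\kappa\sigma_\ell^\circ)^2)^{T/2}\ge c$, so $\|h^T\|\ge c$. This proves the claims for the distance and for the last iterate.

For the average, first let $q>1/2$. We have
$$(1-\rho_\ell)\sum_{t=1}^Tw_t\rho_\ell^t=\sum_{t=1}^T(w_t-w_{t-1})\rho_\ell^t-w_T\rho_\ell^{T+1}.$$
The increments $w_t-w_{t-1}$ are monotone, and $|1-\rho_\ell|=\kappa\sigma_\ell^\circ$ is of order $T^{-1/2}$. By summation by parts, the sum on the right is $O(\sqrt T\max\{1,T^{q-1}\})=o(T^q)$. Hence $\|\bar h^T\|\ge c/\sqrt T$, and (16) gives $\epsilon_2(\bar z^T)\ge c/(K^2T(T\wedge n))$. Part (b) supplies the term $T^{-1-q}$. For $q\le1/2$ and $T\le n^2$, that term dominates, so part (b) suffices. ∎

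## 6 Conclusion

On square Gaussian games, the simplex constraints drive the iterates of PDA toward the equilibrium at rate $1/t$. Increasing averages turn this into a $T^{-2}$ residual, with no restart and no change to the iteration.

Three limits of the result should be noted. The rates are tight for $\epsilon_2$, while our upper and lower bounds for the SPR differ by a factor $\sqrt n$. The lower bounds in Theorem 2(c) use specially chosen starts, and we have not proved them for the uniform start. Finally, the logarithmic factors are large, so the theorems identify exponents and do not predict errors at a size such as $n=100$.

## Appendix A. Proofs

Gaussian and spherical concentration bounds are used with failure probability $n^{-\omega(1)}$. They therefore hold simultaneously over the polynomially many indices involved.

### A.1 Proof of Lemma 3

The set $\mathcal M$ of matrices of value zero is a Lipschitz graph over the hyperplane of matrices with entry sum zero. The matrix $X=\sqrt n\,W$ is the point of $\mathcal M$ over the projection $A^\circ$ of $A$ onto that hyperplane.

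Up to a null set, $\mathcal M$ is a disjoint union of pieces indexed by $B$. On each piece the support block has corank one, its two null vectors are positive, and the slacks on $N$ are positive. The normal to a piece is $x^*y^{*\top}$. The cosine of its angle with $\mathbf 1\mathbf 1^\top$ is
$$\mathcal J=\frac1{n\|x^*\|\|y^*\|}\le1.$$

Let $\nu$ be the law of $W$ when $X$ has density proportional to $e^{-\|X\|_F^2/2}$ with respect to surface measure on $\mathcal M$. Put $m=\mathbf 1^\top X\mathbf 1/n$, so that $\|A^\circ\|_F^2=\|X\|_F^2-m^2$. By the area formula, the true law of $W$ has $\nu$-density
$$\frac{\mathcal Je^{m^2/2}}{\mathbb E_\nu[\mathcal Je^{m^2/2}]}\le\frac{e^{m^2/2}}{\mathbb E_\nu\mathcal J}.\tag{17}$$

To describe $\nu$, fix $B$ and first ignore the positivity conditions. The entries outside the block are then independent Gaussians. The block carries the Gaussian surface measure on singular $k\times k$ matrices, which is invariant under left and right rotations.

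The least singular value is the distance to that hypersurface. So the density of the other singular values is obtained by setting it to zero in the Gaussian joint density. The result is proportional to
$$\prod_{i<k}\sigma_i^2e^{-\sigma_i^2/2}\prod_{i<j<k}|\sigma_i^2-\sigma_j^2|,$$
which is the density for a $(k-1)\times(k+1)$ Gaussian matrix. The total mass $\gamma_k$ of the surface measure is half the density of the least singular value at zero. By Edelman's formula [8], it is of order $\sqrt k$.

The positivity conditions only prescribe signs. They have probability $4^{-(k-1)}4^{-(n-k)}$, which does not depend on $k$. Hence $\nu(k)\propto\binom nk^2\gamma_k$, and $k/n\to1/2$.

The null vectors are uniform on the positive part of the sphere, which gives the laws of $x^*$ and $y^*$. For an unused row, the slack is determined by its component along $y^*$, and $b_j$ by its component in $V_y$. Columns are symmetric. This gives the remaining laws and the independence.

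By the law of large numbers, $n\|x^*\|^2$ and $n\|y^*\|^2$ tend to $\pi$ under $\nu$. Thus $\mathbb E_\nu\mathcal J\ge c$. Theorem 3.1 of [5] states that $\mathbb P(n|v|>t)\le Ce^{-ct^2}+Ce^{-cn}$. So $m=\mathbf 1^\top A\mathbf 1/n-nv$ is tight under the true law. By (17), every event $\mathcal E$ about $W$ satisfies
$$\mathbb P(\mathcal E)\le\mathbb P(|m|>t)+Ce^{t^2/2}\nu(\mathcal E).$$
If $\nu(\mathcal E)\to0$, let $n\to\infty$ and then $t\to\infty$. ∎

### A.2 Proof of Lemma 4

Part (i) follows from Lemma 3, the law of large numbers, and the usual bounds for Gaussian maxima and Gaussian matrix norms. Part (iv) is concentration on the sphere: given $z^*$, the $b_i$ have bounded norm and are independent of the singular bases.

For (ii), the margins equal $|g_i|/n$ up to bounded factors, with independent standard Gaussians $g_i$. The probability that $j$ of the $|g_i|$ are below $j/(n\log n)$ is at most $(C/\log n)^j$. By Chernoff's bound, the probability that fewer than $j\le n/4$ of one player's $n-k$ slack variables $|g_i|$ are below $(j\log n)/n$ is at most $e^{-c\min\{j\log n,\,n\}}$. Both bounds sum over $j$ to $o(1)$.

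Part (iii) is a standard local law. We include the argument of [9], adapted to our case. Let $d=k-1$, and let $Z$ be a $d\times(d+2)$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. Take $\zeta=E+\mathrm iw$ with $|E|\le1.9$ and $w_0:=n^{-1}\log^6n\le w\le10$. The Stieltjes transform of the symmetrized singular value distribution is
$$m(\zeta)=d^{-1}\operatorname{tr}\zeta(ZZ^\top-\zeta^2)^{-1}.$$
Let $a_j$ be row $j$, let $Z_j$ be the matrix without it, and put $Q_j=\zeta(Z_j^\top Z_j-\zeta^2)^{-1}$. The Schur complement formula gives
$$m=-\frac1d\sum_j\frac1{\zeta+a_j^\top Q_ja_j}.$$
Interlacing gives $|\operatorname{tr}Q_j-dm|\le C/w$, and the spectral decomposition gives $\|Q_j\|_F^2\le\operatorname{Im}\operatorname{tr}Q_j/w$. The Hanson–Wright inequality bounds $|a_j^\top Q_ja_j-d^{-1}\operatorname{tr}Q_j|$ by $d^{-1}\|Q_j\|_F\log^2n$ on a grid of $\zeta$ with mesh $n^{-3}$. Hence $m(\zeta+m)=-1+o(1)$ at every grid point where $|m|\le2$ and $|\zeta+m|\ge1/2$.

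The two roots of $m(\zeta+m)=-1$ are uniformly separated. The semicircle root satisfies $|m_{\rm sc}|\le1\le|\zeta+m_{\rm sc}|$. Start at $w=10$, where $|m|\le0.1$, and decrease $w$ along the grid. Since $m$ is $n^2$-Lipschitz, we get $m=m_{\rm sc}+o(1)$ throughout.

Thus $c\le\operatorname{Im}m\le C$ at $w=w_0$. The upper bound allows at most $Cnw_0$ points in an interval of length $w_0$. For $|E|\le1.8$, the points farther than $C_1w_0$ from $E$ then contribute at most $C/C_1+o(1)$ to $\operatorname{Im}m$. For a large constant $C_1$, at least $cnw_0$ points must therefore lie within $C_1w_0$ of $E$. Rescaling by $\sqrt{d/n}\to2^{-1/2}$ and adding up intervals proves (iii). ∎

### A.3 Proof of Lemma 5

Condition on the margins, and put $\beta=\sum_{i\in I_L}b_i$. Since $\|F\|\le C$, we have $\|\beta\|\le C\sqrt{|I_L|}$. Also $0.4\le\|b_i\|^2\le C$ for $i\le2n$, and
$$\big|\langle\beta,b_i\rangle-\mathbf 1_{i\in I_L}\|b_i\|^2\big|\lesssim\sqrt{|I_L|/n}.$$
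For the terms involving an index in $N$, this is a Gaussian tail bound. For distinct support rows, $\langle b_i,b_{i'}\rangle=-x_i^*x_{i'}^*/\|x^*\|^2$ has modulus $\lesssim1/n$, and likewise for columns.

Let $m=\lceil n/L\rceil$. Let $\Pi$ project onto the singular vectors, in $V_x$ and $V_y$, of the $m$ smallest nonzero singular values of the block. On each of these spaces, $\Pi$ is a uniformly random projection of rank $m$, independent of the $b_i$. Concentration on the sphere and polarization give, for fixed $b,b'\in V$,
$$\Big|\frac{k-1}m\langle\Pi b,b'\rangle-\langle b,b'\rangle\Big|\lesssim\frac{\|b\|\|b'\|}{\sqrt m}.$$

Set $\xi=4\frac{k-1}m\Pi\beta$. Since $|I_L|\le m/K$, we obtain
$$\langle\xi,b_i\rangle=4\cdot\mathbf 1_{i\in I_L}\|b_i\|^2+o(1),\qquad\|\xi\|^2\le Cn|I_L|/m\le Cn.$$
Finally, Lemma 4(iii) gives $\|F_V\Pi\|\le C/L$. ∎

### A.4 A uniform Gaussian estimate

Write $\|X\|_{\rm row}$ for the largest Euclidean norm of a row of $X$.

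**Lemma 8.** *Let $X_1,\dots,X_m$ be matrices of a common size with $\|X_a\|\le1$, where $m$ and both dimensions are at most $n^3$. Let $g$ be a standard Gaussian vector. With probability $1-n^{-\omega(1)}$, every $X=\sum_af_aX_a$ satisfies:*

*(i) $\big|\|Xg\|-\|X\|_F\big|\lesssim\|f\|_1$;*

*(ii) $Xg=Y'+Y''$, where $\|Y'\|_\infty\lesssim\|X\|_{\rm row}$ and $\|Y''\|\lesssim\|f\|_1$.*

*Proof.* By homogeneity take $\|f\|_1=1$, so that $X$ lies in the convex hull $\mathcal X$ of the $\pm X_a$. Sample $j$ of the $\pm X_a$ independently with mean $X$. By symmetrization and the matrix Khintchine inequality, their average has expected operator distance at most $C\sqrt{(\log n)/j}$ from $X$. The covering numbers of $\mathcal X$ in operator norm therefore satisfy
$$\log\operatorname{cov}(\varepsilon)\le C\varepsilon^{-2}\log^2n\qquad(0<\varepsilon\le1).\tag{18}$$
Using the volume bound $m\log(3/\varepsilon)$ for $\varepsilon\le n^{-2}$, we get $\Gamma:=1+\int_0^1\sqrt{\log\operatorname{cov}(\varepsilon)}\,d\varepsilon\lesssim1$.

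Theorem 3.1 of [15], combined with Dudley's entropy bound, states that with probability at least $1-2e^{-t}$,
$$\sup_{X\in\mathcal X,\ \|X\|_F\le D}\big|\|Xg\|^2-\|X\|_F^2\big|\le C(\Gamma+\sqrt t)(\Gamma+D)+Ct.$$
Take $t=\log^2n$ and dyadic $D\in[1,n^2]$. Then $|\|Xg\|^2-\|X\|_F^2|\lesssim1+\|X\|_F$ on $\mathcal X$, which implies (i).

For (ii), if $\|X\|_{\rm row}\le n^{-2}$, take $Y'=0$ and use (i). Otherwise choose a dyadic $\varrho\le1$ with $\varrho/2<\|X\|_{\rm row}\le\varrho$. Inside $\mathcal X\cap\{\|\cdot\|_{\rm row}\le\varrho\}$ fix $2^{-j}$-nets obeying (18), starting from $\{0\}$ and stopping at scale $n^{-2}$.

A difference $X'$ of consecutive approximations of $X$ has $\|X'\|\le3\cdot2^{-j}$ and $\|X'\|_{\rm row}\le2\varrho$. Consider the distance from $X'g$ to the cube $\{\|\cdot\|_\infty\le\varrho\log n\}$. It has median zero and is $3\cdot2^{-j}$-Lipschitz in $g$. There are at most $\exp(C4^j\log^2n)$ differences at level $j$, so by Gaussian concentration all these distances are at most $C\log n$.

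Sum over the $O(\log n)$ levels. The final remainder contributes at most $n^{-2}\|g\|\le1$ to $\|Y''\|$. ∎

### A.5 Proof of Lemma 6

**Resolvent bounds.** Let $R=(L^{-1}+\partial+F_V)^{-1}$. It is a normal operator with $R+R^*=\frac2LR^*R$. In the basis formed by the Fourier modes and the $\psi_\ell$, its eigenvalues are
$$R_{\omega\ell}=\frac1{L^{-1}+\mathrm i(a(\omega)+\sigma_\ell)}.$$
The numbers $a(\omega)$ lie in $[-1,1]$ and are $c/L$-separated. Together with Lemma 4(iii), this gives
$$|R_{\omega\ell}|\le L,\qquad\sum_\omega|R_{\omega\ell}|\lesssim L,\qquad\sum_\ell|R_{\omega\ell}|\lesssim n,\qquad\sum_\ell|R_{\omega\ell}|^2\ge cnL.\tag{19}$$
We record three consequences.

First, let $b_{i,t}$ be the sequence equal to $b_i$ at time $t$ and zero otherwise. View sequences as matrices with $L$ columns. In the above bases, the entries of $Rb_{i,t}$ have modulus $\lesssim|R_{\omega\ell}|/\sqrt{nL}$, by Lemma 4(iv). The Schur test gives
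$$\|Rb_{i,t}\|_{\rm op}+\|R^*b_{i,t}\|_{\rm op}\lesssim1.\tag{20}$$

Second, Fourier inversion and Cauchy–Schwarz in $\omega$ give, for every sequence $H$,
$$\max_t\|(RH)^t\|+\max_t\|(R^*H)^t\|\lesssim\big\||R|^{1/2}H\big\|\le\sqrt L\,\|H\|.\tag{21}$$

Third, a standard Gaussian matrix $Z$ with $p$ columns satisfies $\|DZ\|\lesssim\|D\|_F+\sqrt p\,\|D\|$ for any fixed $D$. Apply this at each frequency and for each player. By (19), every group $J$ satisfies
$$\big\||R|^{1/2}G_J^\top\big\|\lesssim1+\sqrt{pL/n}\lesssim\sqrt K.\tag{22}$$

**How Lemma 8 applies.** Let $J$ be $N$ or a group. Condition on everything except the standard Gaussian vector $g=(\sqrt n\,b_j)_{j\in J}$. For a fixed sequence $H$, the map $g\mapsto\sqrt n\,G_JH$ is block diagonal. Its operator norm is at most $\|H\|_{\rm op}$, and its row norm is at most $\max_t\|H^t\|$. If $J$ is a group, its Frobenius norm is $\sqrt p\,\|H\|$.

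By (20), Lemma 8 therefore applies simultaneously to all linear combinations $H$ of the sequences $Rb_{i,t}$ and $R^*b_{i,t}$ with $i\notin J$.

**Part (a).** Write $U=U_0+U_N$, where $U_N=RG_N^\top f_N$, and put $\mathcal E=\|U_N\|/\sqrt L$.

For a fixed array $f_N$, consider the map $g\mapsto\sqrt{n/L}\,RG_N^\top f_N$. When $f_N$ is a coordinate vector, its operator norm is $\lesssim1$, by (19). Each $\psi_\ell$ has half of its squared norm in $V_x$ and half in $V_y$. So the squared Frobenius norm of the map is
$$\frac1{2L}\sum_{j\in N,\ \omega}|\hat f_j(\omega)|^2\sum_\ell|R_{\omega\ell}|^2\ge cn\|f_N\|^2.$$
Lemma 8(i), which holds for all arrays at once, gives
$$\|f_N\|\lesssim\mathcal E+\|f\|_1/\sqrt n\lesssim1+\mathcal E.\tag{23}$$

It remains to show that $U_0$ cannot cancel $U_N$. Since $\|U\|^2\le CL$,
$$\mathcal E^2\le C+\frac2L|\langle U_0,U_N\rangle|=C+|\langle G_NH,f_N\rangle|,\qquad H=\frac2LR^*U_0=\sum_{i\notin N,\ t}f_i^t(R+R^*)b_{i,t}.$$
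We have $\|U_0\|\le\sqrt L(C+\mathcal E)$, so (21) gives $\max_t\|H^t\|\lesssim1+\mathcal E$. By Lemma 8(ii), $G_NH$ is the sum of an array with entries $\lesssim(1+\mathcal E)/\sqrt n$ and an array of norm $\lesssim1$.

Pair the first with $\|f_N\|_1\lesssim\sqrt n$ and the second with (23). This gives $\mathcal E^2\lesssim1+\mathcal E$. Hence $\mathcal E\lesssim1$, and (a) follows from (23).

**Part (b).** By (a), one of the $K^2$ groups has $\|f_J\|\lesssim1/K$. Let $U_J=RG_J^\top f_J$. By (21) and (22),
$$\max_t\|U_J^t\|\lesssim K^{-1/2},\qquad\|G_JU_J\|\lesssim1.\tag{24}$$
Thus $H=U-U_J$ satisfies $\max_t\|H^t\|\le C$ and $\|H\|\ge c\sqrt L$. It is a combination of the $Rb_{i,t}$ with $i\notin J$, with coefficients of $\ell_1$-norm $\lesssim\sqrt n$.

Put $Y=\sqrt n\,G_JH$. Since $pL\ge Kn$, Lemma 8(i) gives $\|Y\|\ge c\sqrt{Kn}$. Lemma 8(ii) gives $Y=Y'+Y''$ with $\|Y'\|_\infty\lesssim1$ and $\|Y''\|\lesssim\sqrt n$. For large $C_*$ we have $\|Y''\|\le\|Y\|/2$. Then
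$$\|Y\|^2\le\|Y'\|_\infty\|Y\|_1+\tfrac12\|Y\|^2,$$
so $\|Y\|_1\gtrsim Kn$.

For $i\notin J$, the sum of the entries of $\sqrt n\,G_JRb_{i,t}$ is Gaussian, with variance at most $pL\|Rb_{i,t}\|_{\rm op}^2\lesssim Kn$. All these sums therefore have modulus $\lesssim\sqrt{Kn}$. By linearity, the sum of the entries of $Y$ has modulus $\lesssim\sqrt K\,n$. For large $C_*$ this is at most $\|Y\|_1/2$, so $\|Y_-\|_1\gtrsim Kn$.

Finally, (24) gives $\|G_JU_J\|_1\lesssim\sqrt{2pL}\lesssim\sqrt{Kn}$. Therefore
$$\|(G_JU)_-\|_1\ge\frac{\|Y_-\|_1}{\sqrt n}-\|G_JU_J\|_1\gtrsim K\sqrt n.\qquad∎$$
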